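# A Sharp Threshold for the Projection Condition of Forward Regression Under the Randomized Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Forward Regression (FR) is widely used to select variables when the number of predictors $d$ exceeds the sample size $n$. The analysis of Xie, Li, Xia and Yan assumes that each irrelevant predictor has squared projection at most $c$ on the span of the $d_0$ relevant ones. This paper determines how large $c$ may be. Let $\kappa=cd_0/\lambda_{\min}$, where $\lambda_{\min}$ is the smallest eigenvalue of the Gram matrix of the relevant predictors. If $\kappa<1$ and the signal is strong enough, FR selects the true model. Assuming the randomized Exponential Time Hypothesis, we prove that no polynomial-time method can replace 1 by a larger constant in the worst case. Already at $\kappa\le 1+1/\log d$, finding even one relevant predictor takes time $d^{\Omega(\log d/\log\log d)}$. This holds with no noise, orthonormal relevant predictors and a true model that Best Subset Selection recovers. For orthonormal relevant predictors, a seeded version of FR matches the exponent up to a constant factor at this threshold, and up to a factor $O(\log\log d)$ for every fixed $\kappa>1$.

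**INDEX TERMS** Forward regression, variable selection, projection condition, computational lower bound, Exponential Time Hypothesis.

## I. INTRODUCTION

Modern data sets often contain far more predictors than observations, and only a few of the predictors affect the response. Comparing all small submodels is too expensive, so practical methods build a model one variable at a time. Guarantees for such methods restrict the dependence between relevant and irrelevant predictors. It is important to know whether a restriction of this kind belongs to one algorithm or to the problem itself.

### A. BACKGROUND

At each step, Forward Regression (FR) adds the predictor that reduces the residual sum of squares the most. Wang (2009) proved its screening consistency under sparse eigenvalue conditions on the whole design. Xie et al. (2020) stopped FR once the residual reaches the noise level, and studied exact selection.

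Their conditions on the design have a distinctive form. Eigenvalues are bounded only on the true model, and dependence among the irrelevant predictors is unrestricted. The two groups are tied together by a *projection condition*, their (C3): every irrelevant predictor has squared projection below $c$ on the span of the relevant ones. For standardized data, $c$ bounds the $R^2$ of each irrelevant predictor regressed on the true model.

### B. MOTIVATION

Xie et al. (2020) leave the admissible size of $c\in(0,1)$ unspecified, and their proof also uses an exact recovery condition $\mu<1$. By the Cauchy–Schwarz inequality, that condition follows from $c<\lambda_{\min}/d_0$. This looks wasteful, since it forces $c$ to vanish as the model grows.

Beyond this bound the true model can be unidentifiable (Example 1). The meaningful question is therefore whether an efficient method can tolerate a larger $c$ when Best Subset Selection succeeds. We answer it in terms of $\kappa=cd_0/\lambda_{\min}$. Table 1 summarizes the results, and Theorem 2(c) extends the threshold to every fixed lower bound on $\lambda_{\min}$.

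**TABLE 1.** Worst-case time for selection on the regular instances of Section III-A, which are noiseless and identifiable and have orthonormal relevant predictors. Here rETH is the randomized Exponential Time Hypothesis.

| Bound on $\kappa$ | Upper bound | Lower bound |
|---|---|---|
| $\kappa<1$ | polynomial, by FR | |
| $\kappa\le1+1/\log d$ | $d^{O(\log d/\log\log d)}$ | $d^{\Omega(\log d/\log\log d)}$ under rETH |
| $\kappa\le\bar\kappa$, with $\bar\kappa>1$ fixed | $d^{O(\bar\kappa\log d)}$ | $d^{\Omega(\bar\kappa\log d/\log\log d)}$ under rETH |
| $\kappa\le d_0^{\eta}$, with $\eta>0$ fixed | $d^{O(d_0^\eta\log d)}$ | not polynomial unless NP = RP |

Section II reviews earlier work. Section III gives the conditions, algorithms and proofs. Section IV works out three examples, and Section V concludes.

## II. LITERATURE REVIEW OF THE LIMITS OF VARIABLE SELECTION

Tropp (2004) introduced the exact recovery condition for Orthogonal Matching Pursuit. It holds whenever all pairwise correlations are below $1/(2d_0-1)$ in absolute value. Zhang (2009) and Cai and Wang (2011) treated noisy data, the latter with the residual stopping rule used here. Soussen et al. (2013) showed that the same condition suffices for noiseless FR. Our Lemma 1 combines these arguments and is included for completeness.

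Natarajan (1995) proved that sparse regression is NP-hard by a reduction from exact cover by triples. His relevant predictors are orthogonal and have $\mu=1$, but $c\ge1/3$, so $\kappa\ge d_0/3$. Foster et al. (2015) showed that hardness persists when much larger models are allowed. Çivril (2017) proved hardness results for dictionaries of small coherence, as evidence that efficient algorithms need coherence of order $1/d_0$.

Zhang et al. (2014) established a computational gap in prediction risk governed by the restricted eigenvalue, and Gao and Aragam (2025) carried it over to variable selection. Kelner et al. (2024) and Buhai et al. (2024) gave evidence for gaps in sample size under Gaussian designs. Lin et al. (2026) showed, under a Small-Set Expansion Hypothesis, that the size of an efficiently fitted model must grow almost linearly with the restricted condition number. To our knowledge, none of these results locates a threshold for the projection condition.

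Our tools come from several sources. Rubinstein (2017) encoded assignments by bivariate polynomials to prove quasi-polynomial hardness of finding communities in graphs, building on the birthday repetition of Aaronson et al. (2014). We borrow this idea. The corresponding algorithms of Arora et al. (2012) and Balcan et al. (2013) guess a small sample of the community, as our seeded FR does. Columns indexed by polynomials appear in DeVore (2007), and symmetric bivariate polynomials are the basis of the key distribution scheme of Blundo et al. (1992). The new step is a regression design in which the solution is exactly orthonormal and every other column has squared projection only $(1+o(1))/d_0$ on its span.

## III. THE THRESHOLD FOR THE PROJECTION CONDITION

### A. MODEL SETUP AND TECHNICAL CONDITIONS

Consider the model
$$y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1}$$
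where $\sigma\ge0$, $n,d\ge3$, and the columns $x_1,\dots,x_d$ have unit norm. Let $T$ be the support of $\beta$, $d_0=|T|$ and $\beta_{\min}=\min_{j\in T}|\beta_j|$. Write $H_S$ for the projection onto the span of $X_S$, and $RSS(S)=\|(I-H_S)y\|^2$. Let $\lambda_{\min}\in(0,1]$ be the smallest eigenvalue of $X_T^\top X_T$. Define
$$c=\max_{j\notin T}\|H_Tx_j\|^2,\qquad \kappa=\frac{cd_0}{\lambda_{\min}},\qquad \mu=\max_{j\notin T}\|(X_T^\top X_T)^{-1}X_T^\top x_j\|_1 .$$
The *coherence* is $\max_{i\ne j}|x_i^\top x_j|$. Identifiability is measured by the *separation*
$$\Delta=\min_{|S|\le d_0,\ S\ne T}\|(I-H_S)X\beta\|.$$

Our lower bounds hold under conditions that favor the statistician. We call an instance *regular* if it satisfies the following.

**Technical Conditions**

- **(R1)** The columns of $X_T$ are orthonormal, $\beta_j=1$ for $j\in T$, and $\sigma=0$.
- **(R2)** $\Delta\ge d_0^{-2}$.
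- **(R3)** $\max(d_0,\log d)\le n^{1/10}$ and $n<d$.

Condition (R3) implies the growth condition (C4) of Xie et al. (2020). An algorithm receives $d_0$ together with $X$ and $y$, given as rational arrays up to one common scale factor.

The rETH asserts that, for some $\delta'>0$, no randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{\delta'N})$. We use it in the following form.

**Fact 1.** *Under rETH, there is $\delta>0$ such that no randomized algorithm with running time $O(2^{\delta m})$ finds, with probability at least $1/2$, the solution of every uniquely satisfiable 3-CNF formula with $m$ clauses.*

Indeed, for every $\eta>0$, the sparsification lemma of Impagliazzo et al. (2001) writes a 3-CNF formula as a disjunction of at most $2^{\eta N}$ such formulas on the same variables, each with $O_\eta(N)$ clauses. This takes time $2^{\eta N}\mathrm{poly}(N)$. If Fact 1 failed, Unique 3-SAT would thus be solvable in time $O(2^{\eta N})$ for every $\eta>0$. Calabro et al. (2008) proved that the same would then hold for 3-SAT.

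### B. FR AND SEEDED FR ALGORITHMS

**Algorithm 1** (FR with the stopping rule of Xie et al. (2020))

- *Step 1 (Initialization).* Start from $S=\emptyset$.
- *Step 2 (Selection).* Add to $S$ an index $j\notin S$ that minimizes $RSS(S\cup\{j\})$.
- *Step 3 (Stopping).* Output $S$ if $RSS(S)\le\sigma^2(n+2\sqrt{n\log n})$ or no predictor is left. Otherwise return to Step 2.

The second algorithm is designed for orthonormal relevant predictors. It takes a bound $\bar\kappa\ge\max(\kappa,1)$ and a number $\mu_0\in(0,1)$, and sets
$$k=\min\left\{d_0,\ \left\lceil\frac{\log d}{-\log(1-\mu_0^2/\bar\kappa)}\right\rceil\right\}.\tag{2}$$

**Algorithm 2** (Seeded FR)

- *Step 1 (Seeding).* For each set $S_0$ of $k$ predictors, form the subdesign consisting of $S_0$ and all columns orthogonal to $X_{S_0}$.
- *Step 2 (Forward Regression).* Run Algorithm 1 on each subdesign for at most $d_0$ steps.
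- *Step 3 (Comparison).* Among the resulting models, output one with the smallest RSS.

### C. UPPER BOUNDS

We need two lemmas. They use the following bounds of Laurent and Massart (2000), valid for $x>0$:
$$P(\chi_r^2\ge r+2\sqrt{rx}+2x)\le e^{-x},\qquad P(\chi_r^2\le r-2\sqrt{rx})\le e^{-x}.$$
We also use the bound $P(\chi_n^2>n+2\sqrt{n\log n})\le1/n$ of Cai et al. (2009).

**Lemma 1.** *Suppose that the design has at most $d$ columns, that $\mu\le\mu_0<1$, and that*
$$\beta_{\min}>\frac{4\sigma\sqrt{\log d}}{(1-\mu_0)\lambda_{\min}}+\sigma\sqrt{\frac{d_0+4\sqrt{n\log n}}{\lambda_{\min}}}.\tag{3}$$
*Then Algorithm 1 outputs $T$ with probability at least $1-1/d-2/n$.*

**Proof of Lemma 1.** Write $H_Ty=X_T\hat\beta$ and $e=(I-H_T)\varepsilon$. For $j\notin T$, put $w_j=(I-H_T)x_j$. This vector is nonzero, since $\|H_Tx_j\|\le\mu<1$. With the stated probability, for all $i\in T$ and $j\notin T$,
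$$|\hat\beta_i-\beta_i|\le2\sigma\sqrt{\frac{\log d}{\lambda_{\min}}},\qquad |w_j^\top\varepsilon|\le2\sigma\|w_j\|\sqrt{\log d},$$
$$\sigma^2(n-d_0-2\sqrt{n\log n})\le\|e\|^2\le\sigma^2(n+2\sqrt{n\log n}).$$
By (3), the number $\hat b=\min_{i\in T}|\hat\beta_i|$ then satisfies
$$(1-\mu_0)\lambda_{\min}\hat b>2\sigma\sqrt{\log d},\qquad \lambda_{\min}\hat b^2>\sigma^2(d_0+4\sqrt{n\log n}).\tag{4}$$

Fix $S\subsetneq T$, and put $\tilde x_j=(I-H_S)x_j$ and $v=(I-H_S)X_T\hat\beta$. Adding $j$ lowers the RSS by the square of the score $|\tilde x_j^\top(v+e)|/\|\tilde x_j\|$. Let $M$ be the largest score in $T\setminus S$. Then
$$\lambda_{\min}\|\hat\beta_{T\setminus S}\|^2\le\|v\|^2=\sum_{i\in T\setminus S}\hat\beta_i\,\tilde x_i^\top v\le M\|\hat\beta_{T\setminus S}\|_1,$$
so $M\ge\lambda_{\min}\hat b$.

For $j\notin T$, write $x_j=X_Ta+w_j$, and set
$$\alpha=\sum_{i\in T}|a_i|\,\|\tilde x_i\|,\qquad \alpha'=\sum_{i\in T}|a_i|\,\|H_Sx_i\|.$$
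The triangle inequality in $\mathbb R^2$ gives $\alpha^2+\alpha'^2\le\mu_0^2$. Hence $\|\tilde x_j\|^2\ge1-\alpha'^2\ge1-\mu_0^2+\alpha^2$. Since $\alpha\le\mu_0$, it follows that $\alpha\le\mu_0\|\tilde x_j\|$. Also $\|w_j\|\le\|\tilde x_j\|$. By (4), the score of $j$ is at most
$$\frac{\alpha M+|w_j^\top\varepsilon|}{\|\tilde x_j\|}\le\mu_0M+2\sigma\sqrt{\log d}<M.$$
Thus the next selected predictor is relevant.

Finally, $RSS(S)\ge\|e\|^2+\lambda_{\min}\hat b^2$ exceeds the stopping level by (4), whereas $RSS(T)=\|e\|^2$ does not. ∎

**Lemma 2.** *If $\Delta>11\sigma\sqrt{d_0\log d}$, then with probability at least $1-1/d$ the set $T$ is the unique minimizer of the RSS among sets of size at most $d_0$.*

**Proof of Lemma 2.** There are at most $d^{2d_0}$ such sets $S$, and each $H_{S\cup T}$ has rank at most $2d_0$. Take $x=3d_0\log d$ in the upper tail bound. With probability at least $1-1/d$,
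$$E:=\max_S\|H_{S\cup T}\varepsilon\|\le\sigma\sqrt{13d_0\log d}\le\Delta/3.$$
For $S\ne T$, the vector $v=(I-H_S)X\beta$ lies in the span of $X_{S\cup T}$ and has norm at least $\Delta$. Therefore
$$RSS(S)-RSS(T)\ge\|v\|^2-2\|v\|E-E^2>0.\qquad∎$$

**Theorem 1.**

*(a) If $\kappa<1$ and (3) holds with $\mu_0=\sqrt\kappa$, then Algorithm 1 outputs $T$ with probability at least $1-1/d-2/n$.*

*(b) Suppose that $X_T$ is orthonormal, $\bar\kappa\ge\max(\kappa,1)$, (3) holds for the chosen $\mu_0$, and $\Delta>11\sigma\sqrt{d_0\log d}$. Then Algorithm 2 outputs $T$ with probability at least $1-2/d-2/n$, using $d^k\,\mathrm{poly}(n,d)$ arithmetic operations.*

The choice $\mu_0=1/2$ gives $k\le\lceil4\bar\kappa\log d\rceil$. For $\bar\kappa=1+1/\log d$, the choice $\mu_0=1-1/\log d$ gives $1-\mu_0^2/\bar\kappa\le3/\log d$, and hence $k\le(1+o(1))\log d/\log\log d$. The signal conditions hold automatically on regular instances, so these choices give the upper bounds in Table 1.

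**Proof of Theorem 1.** (a) If $H_Tx_j=X_Ta$, then
$$\|a\|_1^2\le d_0\|a\|^2\le d_0\|X_Ta\|^2/\lambda_{\min}\le\kappa.$$
Thus $\mu\le\sqrt\kappa$, and Lemma 1 applies.

(b) Call $j\notin T$ *harmful* if $\|X_T^\top x_j\|_1>\mu_0$. Since $\|X_T^\top x_j\|^2\le\bar\kappa/d_0$, the Cauchy–Schwarz inequality shows that a harmful column is non-orthogonal to more than $\mu_0^2d_0/\bar\kappa$ relevant columns.

If $k=d_0$, the seed $T$ removes every harmful column. Otherwise, a uniformly random $k$-subset of $T$ retains a given harmful column with probability at most $(1-\mu_0^2/\bar\kappa)^k\le1/d$. There are fewer than $d$ harmful columns, so some seed inside $T$ removes them all.

This seed does not depend on $\varepsilon$. Its subdesign contains $T$ and has $\mu\le\mu_0$. By Lemma 1 it yields the model $T$, and by Lemma 2 this model wins the comparison. ∎

### D. MAIN RESULT

The lower bound rests on the following design.

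**Construction.** Let $\Phi$ be a 3-CNF formula with $m$ clauses in which every variable occurs. Choose positive integers $K,h,t,q$ such that, with $R=2ht$,
$$2^t\ge q\ge\max(R,8),\qquad Kh\lfloor ht/3\rfloor\ge m.\tag{5}$$
Let $\mathbb F$ be the field with $2^t$ elements, each identified with a string of $t$ bits. Fix an ordered set $Q\subseteq\mathbb F$ of size $q$, and disjoint subsets $A,B\subset Q$ of size $h$.

*Positions.* A position is a pair $v=(g,a)$ with $1\le g\le K$ and $a\in Q$. We call $g$ its block. Distribute the clauses among the $Kh$ positions with $a\in A$, giving at most $\lfloor ht/3\rfloor$ to each. Let $V_v$ be the set of variables in the clauses of $v$. Then $|V_v|\le ht$, and $V_v=\emptyset$ if $a\notin A$.

*Labels.* A label of $v=(g,a)$ is a polynomial $p$ over $\mathbb F$ of degree less than $2h$, subject to two rules.

- If $a\in A$, then $p$ vanishes on $A$. Moreover, the $ht$ bits of $(p(b))_{b\in B}$ consist of an assignment to $V_v$ that satisfies the clauses of $v$, followed by zeros.
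- If $a\in B$, then $p$ vanishes on $B$.

*Links.* For each variable, list the positions $v$ whose set $V_v$ contains it, and join consecutive positions by a link. Give the two ends of each link $L$ opposite signs $s(v,L)=\pm1$. A label $p$ at either end assigns a bit $p[L]$ to the variable of $L$. A position $v$ meets $r_v\le R$ links.

*Rows.* The design has the following rows, and $e_{(\cdot)}$ denotes the corresponding coordinate vector.

- One row for each block $g$.
- One row $(g,\{a,b\},\phi)$ for each block $g$, each pair $a\ne b$ in $Q$ and each $\phi\in\mathbb F$.
- Three rows $L$, $(L,0)$ and $(L,1)$ for each link $L$.
- A set $P_v$ of $R^2-2r_v$ padding rows for each position $v$.

*Columns.* Put $s(a,b)=1$ if $a<b$, and $s(a,b)=-1$ otherwise. For each position $v=(g,a)$ and each label $p$ of $v$, define
$$\ell_{v,p}=\frac1R\Big[\sum_{L\ni v}\big(e_L+s(v,L)\,e_{(L,p[L])}\big)+\sum_{i\in P_v}e_i\Big],$$
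$$z_{v,p}=e_g+\sum_{b\in Q\setminus\{a\}}s(a,b)\,e_{(g,\{a,b\},p(b))}+\ell_{v,p}.\tag{6}$$
Then $\|\ell_{v,p}\|=1$ and $\|z_{v,p}\|^2=q+1$. Let $Z$ be the matrix with these columns, and put
$$\bar y=q\sum_ge_g+\frac1R\Big[2\sum_Le_L+\sum_v\sum_{i\in P_v}e_i\Big].$$
Set $X=Z/\sqrt{q+1}$, $y=\bar y/\sqrt{q+1}$ and $d_0=Kq$. Append zero rows, if needed, until $n\ge d_0^{10}$. No solution of $\Phi$ is needed to write down $X$ and $y$.

By (5), $t\ge3$ and $q\ge6h$, so at least half of the positions have unrestricted labels. Before zero rows are appended, there are at most $K+Kq^22^{t-1}+3Kq^2+Kq^3$ rows. Consequently,
$$\tfrac12d_02^{2ht}\le d\le d_02^{2ht},\qquad d_0^{10}\le n\le\max(d_0^{10},\,2Kq^22^t).\tag{7}$$
Since $2ht\le d_0$ and $d_0\ge8$, we also have $\log d\le d_0\le n^{1/10}$.

Call a choice of one label $p_v$ per position *consistent* if the two ends of every link assign the same bit, and
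$$p_{(g,a)}(b)=p_{(g,b)}(a)\quad\text{for all }g\text{ and all }a\ne b\text{ in }Q.\tag{8}$$

**Lemma 3.** *Consistent choices correspond bijectively to satisfying assignments of $\Phi$. In a consistent choice, the labels at any $2h$ positions of a block determine the other labels of that block by interpolation.*

**Proof of Lemma 3.** By (8), the labels at $2h$ positions give $2h$ values of every other label in the block. This proves the second assertion.

In a consistent choice, the links force the partial assignments to agree, so together they form a satisfying assignment. This assignment determines the labels with $a\in A$, since it fixes their values on $A\cup B$. A label with $a\in B$ vanishes on $B$, and its values on $A$ are fixed by (8). The remaining labels are then determined by the second assertion. Thus each assignment arises from at most one consistent choice.

Conversely, take a satisfying assignment and the labels with $a\in A$ that encode it. For each block $g$, define a symmetric array on $(A\cup B)^2$ that is zero on $A^2$ and $B^2$, and equals $p_{(g,a)}(b)$ at $(a,b)\in A\times B$. It has a unique interpolating polynomial $f_g$ of degree less than $2h$ in each variable. By uniqueness, $f_g$ is symmetric. The polynomials $f_g(a,\cdot)$, $a\in Q$, obey the label rules and form a consistent choice. ∎

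**Lemma 4.** *Suppose that $\Phi$ is uniquely satisfiable, and let $T$ be the set of columns of the consistent choice. Then $X_T$ is orthonormal and $y=\sum_{i\in T}x_i$. The coherence is at most $(2h+1)/(q+1)$, and*
$$\mu=1,\qquad \kappa\le K\Big(1+\frac{(2h+1)^2}{q}\Big),\qquad \Delta\ge\frac1{2(d_0+1)^{3/2}}\ge d_0^{-2}.\tag{9}$$

**Proof of Lemma 4.**

*Step 1 (Inner products).* Two distinct labels of one position agree at no more than $2h-1$ points, and their vectors $\ell$ have inner product in $[0,1]$. Hence
$$1\le z_{v,p}^\top z_{v,p'}\le2h+1\qquad(p\ne p').\tag{10}$$
For distinct positions $v=(g,a)$ and $v'=(g',a')$, the opposite signs give
$$z_{v,p}^\top z_{v',p'}=\mathbf 1\{g=g',\ p(a')\ne p'(a)\}+\frac{\#\{L\text{ joining }v,v':\ p[L]\ne p'[L]\}}{R^2}.\tag{11}$$
The last term is at most $1/R\le1/2$, and the coherence bound follows.

For a consistent choice, (11) vanishes, so $X_T$ is orthonormal. In the sum of its columns, the entries in the rows $(g,\{a,b\},\phi)$, $(L,0)$ and $(L,1)$ cancel in pairs. What remains is $\bar y$.

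*Step 2 (Projections).* Let $j=(v,p)\notin T$, and put $\gamma_i=z_j^\top z_i\ge0$ for $i\in T$. On the support of $\bar y$, all columns of position $v$ coincide. Comparing $z_j$ with the relevant column of that position therefore gives
$$\sum_{i\in T}\gamma_i=z_j^\top\bar y=q+1.$$
This shows that $\mu=1$.

By (10) and (11), $\gamma_i\le2h+1$ for all $i$, and
$$\sum_{i\in T}(\gamma_i-1)_+\le2h+r_v/R^2\le2h+1.$$
Thus
$$\sum_{i\in T}\gamma_i^2=\sum_{i\in T}\gamma_i+\sum_{i\in T}\gamma_i(\gamma_i-1)\le q+1+(2h+1)^2.$$
Since $\|H_Tx_j\|^2=\sum_i\gamma_i^2/(q+1)^2$ and $d_0=Kq$, the bound on $\kappa$ follows.

*Step 3 (Separation).* Put $\tau=1/(2(d_0+1))$. Suppose that $|S|\le d_0$ and $\|Z_Sw-\bar y\|_\infty<\tau$ for some real vector $w$. We show that $S=T$.

Let $W_v$ be the sum of the coefficients of the columns of position $v$. Fix a block $g$ and a pair $a\ne b$. In the rows $(g,\{a,b\},\cdot)$, the vector $\bar y$ is zero. The vector $Z_Sw$ has at most $d_0$ nonzero entries in these rows, and they sum to $\pm(W_{(g,a)}-W_{(g,b)})$. Hence
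$$|W_{(g,a)}-W_{(g,b)}|<d_0\tau.$$
Row $g$ shows that the average of the $W_{(g,a)}$ is within $\tau$ of 1. Therefore $W_v>1/2$ for every position $v$.

There are $d_0$ positions, so $S$ contains exactly one column of each, with coefficient above $1/2$. A violation of (8), or a disagreement on a link, would leave an entry of magnitude above $1/(2R)\ge\tau$ in a row where $\bar y$ is zero. So the choice is consistent, and $S=T$ by Lemma 3.

It follows that $\Delta\ge\tau/\sqrt{q+1}$. This gives (9), because $q\le d_0$ and $d_0\ge8$. ∎

**Theorem 2.** *Assume rETH. There is a constant $\theta>0$ for which (a)–(c) hold.*

*(a) For every fixed integer $K\ge1$, no randomized algorithm with running time $O(d^{\,\theta K\log d/\log\log d})$ outputs a member of $T$, with probability at least $n^{-2}$, on every regular instance with $\kappa\le K+1/\log d$.*

*(b) For every sufficiently large constant $C$, no randomized algorithm with running time $O(d^{\,\theta C})$ does so on every regular instance with $\kappa\le1+1/\log d$ and coherence at most $C/d_0$.*

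*(c) Fix $\lambda\in(0,1]$ and $\eta>0$. Consider the noiseless instances satisfying (R3) in which $\beta_j=1$ on $T$, the eigenvalues of $X_T^\top X_T$ lie in $[\lambda,1+\eta]$, $\Delta\ge\sqrt\lambda\,d_0^{-2}$, and*
$$c\le(1+\eta)\lambda/d_0.$$
*No randomized polynomial-time algorithm outputs $T$ with probability at least $1/2$ on all of them.*

*The last statement needs only the assumption $\mathrm{NP}\ne\mathrm{RP}$.*

*(d) For every fixed $\eta\in(0,1)$, no randomized polynomial-time algorithm outputs $T$, with probability at least $1/2$, on every regular instance with $\kappa\le d_0^{\eta}$.*

Theorem 1(a) and Theorem 2(c) show that, under rETH, $c=\lambda_{\min}/d_0$ is the asymptotically exact limit of polynomial-time selection, and that FR reaches it.

Part (a) also rules out screening. If a method produced a list of $n$ predictors containing a relevant one with probability at least $1/n$, a random entry of that list would contradict (a).

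Regular instances remain statistically easy in the presence of noise. Multiply $\beta$ by $\sqrt n$, which corresponds to unit coefficients when the columns have norm $\sqrt n$, and take $\sigma=1$. The separation is then at least $n^{3/10}$, while $\sqrt{d_0\log d}\le n^{1/10}$. By Lemma 2, Best Subset Selection is consistent. Noise cannot help an efficient method, since it can be added artificially.

**Proof of Theorem 2.** Let $\delta$ be as in Fact 1, and put $\theta=\delta/100$. Let $\Phi$ be uniquely satisfiable, with $m\to\infty$ clauses. In each part, we use the supposed algorithm to solve $\Phi$.

*Step 1 (From one relevant predictor to all of them).* Suppose that a set $I\subsetneq T$ is known. Delete its columns, and replace $y$ by $y-\sum_{i\in I}x_i$. The new instance has true model $T\setminus I$ and satisfies (R1). Neither $\kappa$ nor the coherence increases. The separation does not decrease, because a competitor $S$ in the new instance gives a competitor $S\cup I$ in the old one that fits at least as well.

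Now suppose that an algorithm finds a relevant predictor with probability at least $n^{-2}$. Define an *attempt* as follows.

1. Start with $I=\emptyset$.
2. Run the algorithm on the current reduced instance, and add its output to $I$.
3. As soon as $I$ contains $2h$ columns of a block, add the rest of that block by interpolation.
4. Repeat items 2 and 3 until all blocks are complete. Then read off the assignment and test it on $\Phi$.

The attempt is abandoned if a call exceeds its time bound or the labels are inconsistent. It makes at most $2hK$ calls.

In Steps 2 and 3 below, $K$ is fixed, $h=o(q)$ and $d-d_0>n$. As long as all outputs are correct, each reduced instance has more than $q-2h$ relevant predictors. For large $m$, its separation is at least
$$\tfrac12(Kq+1)^{-3/2}\ge(q-2h)^{-2},$$
so it is regular. By Lemma 3, an attempt succeeds with probability at least $n^{-4hK}$. Hence $n^{4hK}$ independent attempts solve $\Phi$ with probability above $1/2$.

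*Step 2 (Part (a)).* Take
$$q=m^2,\qquad t=\lceil2\log_2m\rceil,\qquad h=\big\lceil\sqrt{4m/(Kt)}\big\rceil.$$
Since $\lfloor ht/3\rfloor\ge ht/4$ when $ht\ge8$, condition (5) holds for large $m$. By (7), $n=m^{O(1)}$ and
$$\log d=(2\log2+o(1))\,ht=\Theta(\sqrt{m\log m}),\qquad \log\log d=\Big(\frac{\log2}4+o(1)\Big)t.$$
In particular $d-d_0>n$. By (9), $\kappa\le K+O(1/m)\le K+1/\log d$, and this bound passes to the reduced instances. Moreover,
$$\frac{K(\log d)^2}{\log\log d}=(16\log2+o(1))\,Kh^2t=(64\log2+o(1))\,m.$$
Each call therefore takes time at most $2^{(64\theta+o(1))m}$. Building an instance takes time $d^{O(1)}=2^{o(m)}$, and $n^{4hK}=2^{o(m)}$. Thus Step 1 solves $\Phi$ in time $2^{(0.64\delta+o(1))m}$, contrary to Fact 1.

*Step 3 (Part (b)).* Take
$$K=1,\qquad h=\lfloor(C-1)/2\rfloor,\qquad t=\lceil4m/h^2\rceil,\qquad q=m^2,$$
where $C$ is so large that $h\ge\max(3,60/\delta)$. Then $2h+1\le C\le3h$, and (5) holds for large $m$. By (7),
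$$d=2^{(8/h+o(1))m},\qquad n\le2^{(4/h^2+o(1))m}.$$
Thus $d-d_0>n$. Lemma 4 gives $\kappa\le1+O(m^{-2})\le1+1/\log d$ and coherence at most $C/d_0$. Both bounds pass to the reduced instances.

Building an instance costs $O(d^3)$. The total time in Step 1 is therefore
$$O\big(n^{4h}(d^3+d^{\theta C})\big)\le2^{(40/h+24\theta+o(1))m}.$$
Since $40/h+24\theta<\delta$, this contradicts Fact 1.

*Step 4 (Part (c)).* Use the instance of Step 2 with $K=1$. Choose a rational $\rho\in(0,1]$ with $\lambda\le\rho^2<(1+\eta)\lambda$. Apply the linear map
$$G=I-(1-\rho)\,yy^\top/d_0$$
to all columns and to $y$. Since $\|y\|^2=d_0$, this map multiplies the direction $y$ by $\rho$ and fixes its orthogonal complement. In particular, it preserves the span of $X_T$.

The proof of Lemma 4 shows that $x_j^\top y=1$ for every $j$. All new columns therefore have squared norm $\nu^2=1-(1-\rho^2)/d_0$. The Gram matrix of $GX_T$ has eigenvalues $\rho^2$ and 1. For $j\notin T$,
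$$\|H_TGx_j\|^2=\|H_Tx_j\|^2-\frac{1-\rho^2}{d_0}\le\frac{\rho^2+o(1)}{d_0}.$$
Since $\|Gu\|\ge\rho\|u\|$ for all $u$, the new separation is at least $\rho\Delta$.

Divide all vectors by $\nu$, which is at most 1 and tends to 1. For large $m$, the resulting instance satisfies the conditions of (c). Finding $T$ in polynomial time would solve $\Phi$ in time $2^{o(m)}$, contrary to Fact 1.

*Step 5 (Part (d)).* Take $h=10$ and $K=m$. Let $q=2^t$ be the smallest power of two that is at least $\max\{512,(2m)^{1/\eta}\}$. Then (5) holds. By (7),
$$n=d_0^{10}\le q^{20}<d\le mq^{21}.$$
The instance is thus regular, and its size is polynomial in $m$. By (9), $\kappa\le2m\le d_0^\eta$.

The supposed algorithm would solve uniquely satisfiable 3-CNF formulas in randomized polynomial time. By the theorem of Valiant and Vazirani (1986), together with the parsimonious reduction of SAT to 3-SAT, this implies $\mathrm{NP}=\mathrm{RP}$. ∎

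## IV. NUMERICAL EXAMPLES

The following examples clarify the scope of the theorems. All values are calculated in closed form, and no simulation is used.

**Example 1 (Unidentifiable Model).** Take the normalized indicator vectors of the rows and of the columns of a $d_0\times d_0$ grid, with $d_0\ge2$. Both families are orthonormal, and they have the same sum. Whichever is the true model, $c=1/d_0$, $\kappa=1$ and $\Delta=0$. A separation condition is therefore needed as soon as $\kappa\ge1$. Theorem 2 shows that imposing one does not restore tractability.

**Example 2 (One Misleading Predictor).** Let $X_T$ be orthonormal, $y=\sum_{i\in T}x_i$ and $1/d_0<c<1$. Add the column
$$\sqrt{c/d_0}\;y+\sqrt{1-c}\;w,$$
where $w$ is a unit vector orthogonal to $X_T$. Its inner product with $y$ is $\sqrt\kappa>1$, so FR selects it first. The constant in Theorem 1(a) is thus unconditionally sharp for FR. In this example, however, continuing FR and then deleting one variable repairs the error. Under rETH, no efficient repair works on all the designs of Theorem 2.

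**Example 3 (Autoregressive Correlation).** Take the population design of Example 2 in Xie et al. (2020), with $x_i^\top x_j=0.5^{|i-j|}$ and $T=\{1,4,7\}$. By the Markov property, each irrelevant predictor projects only onto its nearest relevant neighbor on each side. The largest projections occur at $j=2,3,5,6$, with coefficients $10/21$ and $4/21$. This gives
$$c=\frac27,\qquad\lambda_{\min}=\frac{129-\sqrt{513}}{128},\qquad\kappa\approx1.03,\qquad\mu=\frac23.$$
Lemma 1 applies although $\kappa>1$. Theorem 2 concerns the worst case, and individual designs beyond the threshold can be easy.

## V. CONCLUDING REMARKS

With a sufficiently strong signal, the projection condition guarantees exact selection by FR when $c<\lambda_{\min}/d_0$. Under rETH, no polynomial-time method improves this range by any constant factor, even for identifiable models without noise. For regular instances with $\kappa\le1+1/\log d$, the optimal running time under the same hypothesis is $d^{\Theta(\log d/\log\log d)}$.

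Three questions remain open. First, for fixed $\kappa>1$, our two exponents differ by a factor of order $\log\log d$. Second, seeded FR uses exact orthogonality of the relevant predictors, and we do not know whether the problem is NP-hard for fixed $\kappa>1$ without it. Third, the separation of our designs is only inverse polynomial in $d_0$. It would be interesting to obtain the same threshold for designs on which Best Subset Selection needs only coefficients of order $\sigma\sqrt{\log d}$.
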